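# An inertial viscosity forward-backward splitting scheme without cocoercivity, for subdifferential and angle-bounded backward operators

Claude

*Autonomous unpublished manuscript*

**Abstract:** Ungchittrakool and Artsawang proved strong convergence of a two-stage inertial viscosity forward-backward scheme for $0\in Ax+Bx$, assuming that $A$ is inverse strongly monotone (cocoercive) and that the inertial term decays faster than the viscosity parameter. We show that the unchanged scheme converges strongly when $A$ is only monotone and $L$-Lipschitz, with inertia that need not vanish, for two classes of $B$. If $B$ is a subdifferential, the averaging and inertial parameters may oscillate, and we give an explicit bound for step sizes of bounded variation. If $B$ satisfies a three-point inequality, which covers angle-bounded operators and their sums with cocoercive ones, we use constant parameters and a sufficiently small step. Both cases require an explicit inequality between averaging and inertia, and the condition $c^2(1+\lambda^2L^2)<1$ on the contraction constant $c$ and the limiting step $\lambda$. The limit is an oblique projection onto the solution set. Examples show that the first inequality is sharp except possibly for equality, that the second is sharp, and that $B$ cannot be an arbitrary maximal monotone operator.

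**Keywords:** inertial method; forward-backward algorithm; viscosity approximation; monotone inclusion problem; angle-bounded operator

**Mathematics Subject Classification:** 47H05, 47J25, 65K15, 90C25

## 1. Introduction

Let $\mathcal H$ be a real Hilbert space, $A:\mathcal H\to\mathcal H$ monotone, and $B:\mathcal H\to2^{\mathcal H}$ maximal monotone. We study the problem of finding $x$ with

$$0\in Ax+Bx, \tag{1.1}$$

and write $\mathcal S=(A+B)^{-1}(0)$. The forward-backward method [1] iterates $\Gamma_\lambda=J^B_\lambda(Id-\lambda A)$, where $J_\lambda^B=(Id+\lambda B)^{-1}$. It is often combined with the viscosity term of Moudafi [2], which gives strong convergence, and with the inertial term of Alvarez and Attouch [3].

In 2024, Ungchittrakool and Artsawang [4] considered the following scheme, in which $f$ is a contraction:

$$(\textbf{Algorithm 1})\quad\begin{cases}w_k=x_k+\theta_k(x_k-x_{k-1}),\\ z_k=\alpha_kw_k+(1-\alpha_k)\Gamma_{\lambda_k}w_k,\\ y_k=\beta_kw_k+(1-\beta_k)\Gamma_{\lambda_k}z_k,\\ x_{k+1}=\gamma_kf(x_k)+(1-\gamma_k)y_k.\end{cases}$$

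Their Theorem 3.1 gives $x_k\to\bar x=\mathbf{proj}_{\mathcal S}f(\bar x)$ when $A$ is $\mu$-inverse strongly monotone, $\gamma_k\to0$, $\sum\gamma_k=\infty$, $0<\liminf\lambda_k\le\limsup\lambda_k<2\mu$, $\liminf(1-\alpha_k)(1-\beta_k)>0$, and

$$\theta_k\|x_k-x_{k-1}\|/\gamma_k\to0. \tag{1.2}$$

Inverse strong monotonicity excludes, for example, bilinear saddle point problems. The usual remedies change the algorithm. Tseng [5], Malitsky and Tam [6], and Tan and Qin [7] add correction terms built from $A$, and Bruck [8] uses vanishing steps. These methods allow a general $B$.

For uncorrected steps of fixed size, the closest results concern $B=0$. Then $\Gamma_\lambda$ is a Lipschitz pseudocontraction, and Halpern–Ishikawa iterations converge strongly; see Daman and Zegeye [9]. With $\alpha_k=\theta_k=\gamma_k=0$, Algorithm 1 is the Lookahead method with two inner steps, whose convergence Pethick, Xie and Cevher [10] proved for unconstrained problems. With constraints, they use cocoercivity or extragradient inner steps. See [11] for a frequency-based study of Lookahead. For $B\ne0$, the map $\Gamma_\lambda$ need not be a pseudocontraction, and we know of no strong convergence theorem for Algorithm 1 with fixed steps and a merely monotone Lipschitz $A$.

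Theorem 3.1 below is such a theorem. Its main requirement, for inertia at most $\vartheta<1$, is

$$2(1-\alpha)>\Theta\,(1-\beta)(2-\alpha)^2,\qquad \Theta:=\frac{1-\vartheta+2\vartheta^2}{(1-\vartheta)^2}. \tag{1.3}$$

It also needs a bound on the step, a bound on the contraction constant, and structure on $B$. We treat subdifferentials with variable parameters. With constant parameters, we treat a larger class of operators that need not have a potential. Condition (1.2) is not needed, and the theorem contains the result of [4].

**Remark 1.1.** Several tools come from earlier work. The factor $\Theta$ is known from weak convergence theory for averaged operators [12, 13], and the weights $t_k$ below are those of Attouch and Cabot [12]. Inertia chosen a priori in a strongly convergent splitting method appears in [14]. Our function $E$ is a forward-backward envelope [15], closely related to Fukushima's gap function [16]. Adding a gap function to a squared distance is a known device for projected dynamical systems [17]. Angle-bounded nonlinear operators go back to Brezis and Browder [18].

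Section 2 collects definitions and lemmas. Section 3 proves the theorem and examines its hypotheses. Section 4 gives applications, and Section 5 concludes.

## 2. Preliminaries

Throughout, $A$ is monotone and $L$-Lipschitz with $L>0$, hence maximal monotone. Also $B$ is maximal monotone, $\mathcal S\neq\emptyset$, and $f:\mathcal H\to\mathcal H$ is a contraction with constant $c\in[0,1)$. The operator $A$ is $\mu$-inverse strongly monotone if $\langle Ax-Ay,x-y\rangle\ge\mu\|Ax-Ay\|^2$ for all $x,y$. For standard facts on monotone operators, see [19].

We say that $B$ has the *three-point property* with constants $\sigma,\tau\ge0$ if

$$\langle x^*-y^*,y-z\rangle\le\sigma\langle x^*-z^*,x-z\rangle+\tau\|x-z\|^2 \tag{2.1}$$

for all $(x,x^*),(y,y^*),(z,z^*)\in\mathbf{gra}(B)$. The case $\tau=0$ is angle-boundedness. The property is preserved under sums, and it holds for:

- subdifferentials, with $(\sigma,\tau)=(1,0)$, by cyclic monotonicity;
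- $\mu$-inverse strongly monotone operators, with $(0,1/(4\mu))$;
- possibly unbounded linear operators with $|\langle Bx,y\rangle|^2\le K\langle Bx,x\rangle\langle By,y\rangle$, with $(K/4,0)$.

The first lemma is a special case of a lemma of He and Yang, also stated as [4, Lemma 2.2].

**Lemma 2.1.** [20] *Let $S_k,\eta_k\ge0$ satisfy $S_{k+1}\le(1-\rho_k)S_k-\eta_k+\rho_k\sigma_k$, where $\rho_k\in(0,1)$, $\rho_k\to0$, $\sum\rho_k=\infty$, and $(\sigma_k)$ is bounded. Suppose that $\eta_{k_i}\to0$ implies $\limsup\sigma_{k_i}\le0$ for every subsequence. Then $S_k\to0$.*

The next fact is standard, and we recall its proof.

**Lemma 2.2.** *Suppose that $w_i\rightharpoonup x$, $Aw_i\rightharpoonup y$, $u_i-w_i\to0$, $r_i\to0$ and $r_i-Aw_i\in Bu_i$. Then $y=Ax$ and $x\in\mathcal S$.*

*Proof.* Along a subsequence, $\langle w_i,Aw_i\rangle\to\langle x,y\rangle+\chi$. Monotonicity gives $\langle x-x',y-y'\rangle\ge-\chi$ for $(x',y')\in\mathbf{gra}(A)$, and $\langle x-x',-y-y'\rangle\ge\chi$ for $(x',y')\in\mathbf{gra}(B)$. If $\chi\le0$, maximality gives $y=Ax$, and the choice $(x',y')=(x,y)$ forces $\chi=0$. The case $\chi\ge0$ is symmetric. Thus $\chi=0$, $y=Ax$ and $-y\in Bx$. □

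**Lemma 2.3.** *Let $\hat\lambda\ge0$, $M=Id+\hat\lambda A$, and $\nu:=1-c\sqrt{1+\hat\lambda^2L^2}>0$. Then*

$$\langle (f(x)-x)-(f(y)-y),Mx-My\rangle\le-\nu\|x-y\|^2, \tag{2.2}$$

*and there is exactly one $\bar x\in\mathcal S$ such that*

$$\langle f(\bar x)-\bar x,Mx-M\bar x\rangle\le0\quad\text{for all }x\in\mathcal S. \tag{2.3}$$

*Proof.* Put $\chi=\hat\lambda\langle x-y,Ax-Ay\rangle\ge0$. Squaring shows that
$$\|x-y\|\|Mx-My\|\le\sqrt{1+\hat\lambda^2L^2}\,\|x-y\|^2+\chi.$$
Since $\langle x-y,Mx-My\rangle=\|x-y\|^2+\chi$, inequality (2.2) follows.

The set $M(\mathcal S)$ is closed and convex. For $\hat\lambda=0$ it is the zero set of the maximal monotone operator $A+B$. For $\hat\lambda>0$ it is the fixed point set of the nonexpansive map $(2J^B_{\hat\lambda}-Id)(2J^A_{\hat\lambda}-Id)$. By (2.2), $(Id-f)M^{-1}$ is strongly monotone and Lipschitz. Its variational inequality over $M(\mathcal S)$, which is (2.3), therefore has a unique solution. □

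If $\hat\lambda=0$, or if $A$ is constant on $\mathcal S$, then (2.3) says that $\bar x=\mathbf{proj}_{\mathcal S}f(\bar x)$.

## 3. Main results

Let $\alpha_k,\beta_k\in[0,1]$, $\gamma_k\in(0,1]$, $\theta_k\ge0$ and $\lambda_k>0$. Fix $\vartheta\in[0,1)$, define $\Theta$ by (1.3), and put

$$a_k=1-\alpha_k,\qquad b_k=1-\beta_k,\qquad\delta=\liminf_{k\to\infty}\big[2a_k-\Theta b_k(1+a_k)^2\big].$$

**Theorem 3.1.** *Under the standing assumptions of Section 2, let $(x_k)$ be generated by Algorithm 1 from any $x_0,x_1\in\mathcal H$. Assume that:*

(i) $\gamma_k\to0$ *and* $\sum\gamma_k=\infty$;

(ii) $|\theta_k-\vartheta_k|\,\|x_k-x_{k-1}\|/\gamma_k\to0$ *for some sequence* $(\vartheta_k)\subseteq[0,\vartheta]$;

(iii) $\limsup\beta_k<1$.

*Assume also one of the following.*

**(A)** *$A$ is $\mu$-inverse strongly monotone, $0<\liminf\lambda_k\le\limsup\lambda_k<2\mu$, and $\Theta b_k\le1$ for all $k$.*

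**(B)** *$B=\partial g$ with $g$ proper, convex and lower semicontinuous, $\delta>0$, $\sum|\lambda_{k+1}-\lambda_k|<\infty$, and $\lambda=\lim\lambda_k$ satisfies*
$$0<\lambda L\le\sqrt\delta/10,\qquad c^2(1+\lambda^2L^2)<1.$$

**(C)** *$B$ satisfies (2.1), the parameters $(\alpha_k,\beta_k,\vartheta_k,\lambda_k)=(\alpha,\beta,\vartheta,\lambda)$ are constant, $\delta>0$, and*
$$\lambda(L+\tau)\le\ell_0,\qquad c^2(1+\lambda^2L^2)<1,$$
*where $\ell_0>0$ is a constant, obtained in the proof, that depends only on $\alpha,\beta,\vartheta,\sigma$.*

*Then $(x_k)$ converges strongly to the point $\bar x\in\mathcal S$ defined by (2.3), with $\hat\lambda=0$ in case (A) and $\hat\lambda=\lambda$ in cases (B) and (C).*

For $\vartheta=0$, condition (ii) is (1.2). Case (A) then gives [4, Theorem 3.1] with no condition on $\alpha_k$. Our main results are (B) and (C). In (B) one may take any sequence $\theta_k=\vartheta_k\in[0,\vartheta]$, and every $\vartheta<1$ is admissible for suitable $\alpha_k,\beta_k$.

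### 3.1. Notation and two lemmas

Write $p=\bar x$ and $\tilde Ax=Ax-Ap$. All estimates are for large $k$, and $C,\kappa>0$ denote constants independent of $k$.

The maps $w_k\mapsto y_k$ are Lipschitz, uniformly in $k$. By (ii), replacing $\theta_k$ by $\vartheta_k$ changes $y_k$ by $o(\gamma_k)$. From now on, $w_k,z_k,y_k$ denote the points computed from $x_k,x_{k-1}$ with $\vartheta_k$. Thus

$$e_k:=\vartheta_k(x_k-x_{k-1}),\quad w_k=x_k+e_k,\quad x_{k+1}=y_k+\gamma_kF_k,\quad F_k=f(x_k)-y_k+o(1).$$

Omitting the index $k$, set

$$u=\Gamma_\lambda w,\quad \hat u=\Gamma_\lambda z,\quad r=\frac{w-u}\lambda,\quad s=\frac{z-\hat u}\lambda,\quad d=ar+s,\quad m=\frac d{1+a},\quad q=r-m.$$

Then $r-Aw\in Bu$, $s-Az\in B\hat u$, and

$$z=w-a\lambda r,\quad\hat u=w-\lambda d,\quad y=w-b\lambda d,\quad s=m-aq,\quad u-\hat u=\lambda(am-q).$$

Put $D_k^2=\|r_k\|^2+\|s_k\|^2+\|e_k\|^2$ and $\omega_k=\gamma_k\|F_k\|$.

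Monotonicity of $B$ at $u$ and $p$ gives

$$\langle r,w-p+\lambda\tilde Aw\rangle\ge\lambda\|r\|^2+\langle\tilde Aw,w-p\rangle, \tag{3.1}$$

and the same holds for $(s,z)$ in place of $(r,w)$.

Let $t_k=1+\sum_{i\ge1}\vartheta_{k+1}\cdots\vartheta_{k+i}$. Then $t_k-1=\vartheta_{k+1}t_{k+1}$ and $1\le t_k\le(1-\vartheta)^{-1}$. Consequently $t_k+2(t_k-1)^2\le\Theta$, with equality if $\vartheta_k\equiv\vartheta$. Define

$$v=te,\quad\zeta=x+v,\quad\zeta^\circ=\zeta-tb\lambda d,\quad v^\circ=(t-1)(e-b\lambda d),\quad j=e+(t-1)b\lambda d.$$

We have $\zeta_{k+1}=\zeta_k^\circ+t_k\gamma_kF_k$ and $v_{k+1}=v_k^\circ+(t_k-1)\gamma_kF_k$. Set
$$\Phi=\tfrac12\|\zeta-p\|^2+\tfrac12\|v\|^2,\qquad\Phi^\circ=\tfrac12\|\zeta^\circ-p\|^2+\tfrac12\|v^\circ\|^2.$$
Expanding the squares, with $\zeta=w+(t-1)e$, gives

$$\Phi-\Phi^\circ=tb\lambda\langle d,w-p\rangle-\tfrac t2\big(t+2(t-1)^2\big)b^2\lambda^2\|d\|^2+(t-\tfrac12)\|j\|^2, \tag{3.2}$$

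$$\Phi_{k+1}=\Phi_k^\circ+t_k\gamma_k\langle F_k,x_k-p\rangle+O(\omega_kD_k+\omega_k^2). \tag{3.3}$$

Finally, let $M_k=Id$ in case (A), and $M_k=Id+\lambda_kA$ otherwise.

**Lemma 3.2.** *Suppose that there are $W_k\ge D_k^2$, summable $\xi_k\ge0$, and numbers $\Psi_k$ such that*
$$\kappa\|x_k-p\|^2\le\Psi_k\le C(\|x_k-p\|^2+W_k)$$
*and*
$$\Psi_{k+1}\le(1+\xi_k)\big[\Psi_k-\kappa W_k+t_k\gamma_k\langle F_k,M_kx_k-M_kp\rangle+C\omega_k^2\big]. \tag{3.4}$$
*Then $x_k\to p$.*

*Proof.* We have $\|F_k-(f(x_k)-x_k)\|\le CD_k+o(1)$ and $\|F_k\|\le C(1+\|x_k-p\|+D_k)$. Put $\pi_k=\langle f(p)-p,Mx_k-Mp\rangle$. By (2.2) and Young's inequality, the bracket in (3.4) is at most
$$\Psi_k-\tfrac{3\kappa}4W_k+t_k\gamma_k(\pi_k-\nu\|x_k-p\|^2)+o(\gamma_k)(1+\|x_k-p\|^2).$$
The upper bound on $\Psi_k$ now gives $\nu'>0$ and $0\le\varepsilon_k\to0$ such that
$$\Psi_{k+1}\le(1+\xi_k)\big[(1-\nu'\gamma_k)\Psi_k-\tfrac\kappa2W_k+\gamma_k(t_k\pi_k^++\varepsilon_k)\big].$$
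Since $\pi_k^+\le C\sqrt{\Psi_k}$, we obtain $\Psi_{k+1}\le(1+\xi_k)\max\{\Psi_k,C\}$. Hence $(\Psi_k)$, $(x_k)$ and $(\pi_k)$ are bounded.

Suppose that $W_{k_i}\to0$. Then $r_{k_i}\to0$ and $e_{k_i}\to0$. By Lemma 2.2, every subsequence of $(x_{k_i})$ has a further subsequence converging weakly to some $x\in\mathcal S$, along which $Mx_{k_i}\rightharpoonup Mx$. So (2.3) gives $\limsup\pi_{k_i}\le0$. Lemma 2.1, applied to $\Psi_k/\prod_{i<k}(1+\xi_i)$, gives $\Psi_k\to0$. □

For case (B), fix $R>0$. Put $\tilde g=g-g(p)+\langle Ap,\cdot-p\rangle\ge0$ and $\rho(x)=(x-\Gamma_Rx)/R$, and define

$$E(x)=\min_{y\in\mathcal H}\Big\{\tilde g(y)+\langle\tilde Ax,y-x\rangle+\frac{\|y-x\|^2}{2R}\Big\}=\tilde g(\Gamma_Rx)-R\langle\tilde Ax,\rho(x)\rangle+\frac R2\|\rho(x)\|^2.$$

Using $\tilde g\ge0$ for the lower bound and $y=p$ for the upper bound, we get

$$-\tfrac12RL^2\|x-p\|^2\le E(x)\le\tfrac1{2R}\|x-p\|^2. \tag{3.5}$$

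Let $\rho=\rho(x)$ and $\rho'=\rho(x')$. The subgradient inequality for $\rho-\tilde Ax\in\partial\tilde g(\Gamma_Rx)$ yields

$$\begin{aligned}E(x')-E(x)&\ge\langle\rho-\tilde Ax,x'-x\rangle-R\langle Ax'-Ax,\rho'\rangle+\tfrac R2\|\rho'-\rho\|^2\\&\ge\langle\rho-\tilde Ax,x'-x\rangle-R\langle Ax'-Ax,\rho\rangle-\tfrac12RL^2\|x'-x\|^2.\end{aligned} \tag{3.6}$$

**Lemma 3.3.** *Let $B=\partial g$, and fix an index $k$ with $b>0$. Suppose that $\lambda\le R/4$, $\ell:=RL/4\le1/7$, and $\delta_0:=2a-b(1+a)^2(t+2(t-1)^2)\ge0$. Then*

$$Q:=\frac{[\Phi-\lambda E(\zeta)]-[\Phi^\circ-\lambda E(\zeta^\circ)]}{tb\lambda^2}\ge\Big(\frac{\delta_0}2-47\ell^2\Big)\|m\|^2+\frac{\|q\|^2}{12}+\frac{\|j\|^2}{10b\lambda^2}.$$

*Proof.* The condition $\delta_0\ge0$ implies

$$tb(1+a)^2\le2,\qquad b(1+a)(t-1)^2\le\tfrac12,\qquad b(t-1)^2\le\tfrac14. \tag{3.7}$$

Set $\rho=\rho(\zeta)$, $\psi=m-\rho$, $\Delta=Aw-Az$ and $\hat s=s+A\zeta-Az$. Multiply (3.1) by $a$ and add its analogue for $(s,z)$. This gives
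$$\langle d,w-p+\lambda\tilde A\zeta-\lambda\rho\rangle\ge\lambda\big[a\langle r-\Delta,r\rangle+\langle\hat s-\rho,d\rangle\big].$$
Since $\zeta^\circ-\zeta$ is a negative multiple of $m$, monotonicity of $A$ gives $\langle A\zeta^\circ-A\zeta,\rho\rangle\le L\|\zeta^\circ-\zeta\|\|\psi\|$. Hence (3.2), (3.6) and (3.7) imply

$$Q\ge a\langle r-\Delta,r\rangle+(1+a)\big[\langle\hat s-\rho,m\rangle-4\ell\|m\|\|\psi\|\big]-\Big(a-\frac{\delta_0}2+4\ell^2\Big)\|m\|^2+\frac{\|j\|^2}{2b\lambda^2}. \tag{3.8}$$

*The first term.* Monotonicity of $B$ at $u,\hat u$ reads $\langle(1+a)q-\Delta,am-q\rangle\ge0$. We have $am-q=ar-(1+a)q$ and $a\langle\Delta,r\rangle\ge0$. Therefore
$$\langle q,am-q\rangle+\langle\Delta,q\rangle\ge\tfrac a{1+a}\langle\Delta,r\rangle\ge\tfrac a2\langle\Delta,r\rangle.$$
Expanding $\|r\|^2=\|m+q\|^2$ and using $\|\Delta\|\le\ell(\|m\|+\|q\|)$, we get

$$\begin{aligned}a\langle r-\Delta,r\rangle&\ge a\|m\|^2+(2+a)\|q\|^2-2\langle\Delta,q\rangle\\&\ge(a-4\ell^2)\|m\|^2+\big(2+a-\tfrac27-\tfrac14\big)\|q\|^2.\end{aligned} \tag{3.9}$$

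*The second term.* Put
$$X=(t-1)j/\lambda,\qquad Y=\lambda X/R,\qquad\phi=\hat s-m,\qquad R'=R-\lambda(1+a)(1-b(t-1)^2)\in[R/2,R].$$
Then $\zeta-w=\lambda X-\lambda b(1+a)(t-1)^2m$ and $\hat u-\Gamma_R\zeta=R'm-R(\psi+Y)$. Monotonicity of $B$ at $\hat u,\Gamma_R\zeta$ gives
$$\langle\hat s-\rho,m\rangle\ge\frac R{R'}\langle\phi+\psi,\psi+Y\rangle\ge\|\psi'\|^2-\frac{\Sigma^2}2,$$
where $\psi'=\psi+(\phi+Y)/2$ and $\Sigma=\|\phi\|+\|Y\|$. Since $\|\psi\|\le\|\psi'\|+\Sigma/2$, minimizing over $\|\psi'\|$ yields

$$(1+a)\big[\langle\hat s-\rho,m\rangle-4\ell\|m\|\|\psi\|\big]\ge-4\ell^2\|m\|^2-(\Sigma+2\ell\|m\|)^2. \tag{3.10}$$

From $\phi=-aq+\Delta+A\zeta-Aw$ and (3.7),
$$\Sigma+2\ell\|m\|\le\tfrac72\ell\|m\|+(a+\tfrac17)\|q\|+\tfrac25\|X\|.$$
The Cauchy–Schwarz inequality with weights $0.35,\,0.55,\,0.1$ gives

$$(\Sigma+2\ell\|m\|)^2\le35\ell^2\|m\|^2+\tfrac{20}{11}(a+\tfrac17)^2\|q\|^2+\tfrac85\|X\|^2. \tag{3.11}$$

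By (3.7), $\|X\|^2\le\|j\|^2/(4b\lambda^2)$. The function $2+a-\frac27-\frac14-\frac{20}{11}(a+\frac17)^2$ is concave in $a$ and exceeds $1/12$ at $a=0$ and $a=1$. Substituting (3.9)–(3.11) into (3.8) proves the claim. □

### 3.2. Proof of Theorem 3.1

In each case we verify the hypotheses of Lemma 3.2.

**Case (A).** Inverse strong monotonicity and (3.1) give $\langle r,w-p\rangle\ge\lambda(1-\frac\lambda{4\mu})\|r\|^2$, and likewise for $(s,z)$. We also have

$$a\|r\|^2+\|s\|^2+a\langle r,s\rangle-\tfrac12\|d\|^2\ge\tfrac12(a\|r\|^2+\|s\|^2). \tag{3.12}$$

Since $\Theta b\le1$, identity (3.2) yields
$$\Phi-\Phi^\circ\ge tb\lambda^2\Big(\frac12-\frac\lambda{4\mu}\Big)(a\|r\|^2+\|s\|^2)+\frac12\|j\|^2.$$
The map $\Gamma_\lambda$ is nonexpansive, so $\|r-s\|\le2a\|r\|$ and $\|r\|^2\le5(a\|r\|^2+\|s\|^2)$. Thus $\Phi_k-\Phi_k^\circ\ge\kappa D_k^2$. By (3.3) and Young's inequality, Lemma 3.2 applies with $\Psi_k=\Phi_k$, $W_k=D_k^2$ and $\xi_k=0$.

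**Case (B).** Since $\delta\le2$, we can choose $R>4\lambda$ such that $\ell=RL/4$ satisfies $\ell\le1/7$ and $47\ell^2<\delta/2$. Put $\Psi_k=\Phi_k-\lambda_kE(\zeta_k)$. By (3.5), $\frac34\Phi_k\le\Psi_k\le C\Phi_k$. Lemma 3.3 and (iii) give
$$\Phi_k^\circ-\lambda_kE(\zeta_k^\circ)\le\Psi_k-\kappa D_k^2.$$

We have $u=J_R^B(u+R(r-Aw))$, and $J_R^B$ is nonexpansive. Hence
$$R\|\rho(\zeta^\circ)\|\le2\|\zeta^\circ-u\|+R\|r\|+RL\|\zeta^\circ-w\|\le CD_k.$$
Now (3.3), together with (3.6) at $x=\zeta_k^\circ$ and $x'=\zeta_{k+1}$, shows that
$$\Phi_{k+1}-\lambda_kE(\zeta_{k+1})\le\Psi_k-\kappa D_k^2+t_k\gamma_k\langle F_k,M_kx_k-M_kp\rangle+C(\omega_kD_k+\omega_k^2).$$
By (3.5), replacing $\lambda_k$ by $\lambda_{k+1}$ on the left costs at most a factor $1+C|\lambda_{k+1}-\lambda_k|$. After Young's inequality, Lemma 3.2 applies with $W_k=D_k^2$.

**Case (C).** No envelope is available here. We replace it by an average of earlier resolvent points, and show that the residuals vary slowly enough for (2.1) to control the error.

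Replace $(A,B)$ by $(\lambda A,\lambda B)$. We may then assume that $\lambda=1$ and $L,\tau\le\ell$, where $\ell\in(0,1]$ is the original value of $\lambda(L+\tau)$. The numbers $a,b,t$ are constant, and $\delta>0$ implies $a>0$ and $\Theta b\le\frac12$. In Steps 1–3, all constants depend only on $a,b,\vartheta,\sigma$.

Let $h=tb(1+a)$, so that $\zeta_{k+1}=\zeta_k-hm_k+t\gamma_kF_k$. Fix the integer $n=\lceil1/h\rceil$. Write $\nabla r_k=r_k-r_{k-1}$, and similarly for other sequences. Define $N_k^2=\|\nabla r_k\|^2+\|\nabla s_k\|^2+\|\nabla e_k\|^2$ and

$$\Omega_k=\sum_{i=k-n}^k\omega_i^2,\qquad W_k=\sum_{i=k-n}^kD_i^2+\Omega_k,\qquad V_k=\sum_{i=k-n+1}^kN_i^2+\Omega_k\le CW_k.$$

For $\eta\in(0,1]$, to be chosen later, put $\mathcal E_k=(\eta+\ell/\eta)W_k+\eta^{-3}V_k$. Both $\ell W_k/\eta$ and $\sqrt{V_kW_k}/\eta$ are at most $\mathcal E_k$.

*Step 1: the two residuals are close.* Let $U=(au+\hat u)/(1+a)$. Each of $\zeta,w,z,u,\hat u,U$ equals $\zeta$ plus a fixed linear combination of $r,s,e$. So each such sequence $P$ satisfies

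$$P_i-P_k=(k-i)hm_k+O(\sqrt{V_k}),\qquad k-n\le i\le k. \tag{3.13}$$

Any two of these points with indices in $[k-n,k]$ are $O(\sqrt{W_k})$ apart.

Put $u_i^*=r_i-\tilde Aw_i$ and $\hat u_i^*=s_i-\tilde Az_i$. The pairs $(u_i,u_i^*)$, $(\hat u_i,\hat u_i^*)$ and $(p,0)$ lie in the graph of $B+Ap$. Moreover,
$$u_k^*-\hat u_i^*=(1+a)q_k+O(\sqrt{V_k}+\ell\sqrt{W_k}),$$
$$u_k-\hat u_i=(a-(k-i)h)m_k-q_k+O(\sqrt{V_k}).$$
The inner product of these two vectors is nonnegative. Average it over $i=k$ and $i=k-n$, with weights $1-\frac a{nh}$ and $\frac a{nh}$. The terms $\langle q_k,m_k\rangle$ cancel, leaving $\|q_k\|^2\le C(\ell W_k+\sqrt{V_kW_k})$. Consequently,

$$\|q_k\|^2+\|q_k\|\sqrt{W_k}\le C\mathcal E_k. \tag{3.14}$$

*Step 2: the main estimate.* Let $Y_k=(1-\frac1{nh})U_k+\frac1{nh}U_{k-n}$. This is a convex combination of $u_k,\hat u_k,u_{k-n},\hat u_{k-n}$. The corresponding starred vectors differ from each other by $O(\|q_k\|+\sqrt{V_k}+\ell\sqrt{W_k})$.

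Apply (2.1) to $B+Ap$, with $(y,y^*)=(p,0)$, with $x$ equal to $u_k$ or $\hat u_k$, and with $z$ equal to each of these four points. By (3.14),
$$\langle u_k^*,Y_k-p\rangle\ge-C\mathcal E_k,\qquad\langle\hat u_k^*,Y_k-p\rangle\ge-C\mathcal E_k.$$
Monotonicity of $A$ gives $\langle r,w-p\rangle\ge\langle u^*,w-p\rangle$ and $\langle s,z-p\rangle\ge\langle\hat u^*,z-p\rangle$. Combining these four inequalities, we obtain at index $k$

$$\langle d,w-p\rangle\ge\langle d,w-Y\rangle-\langle\tilde Aw,aw+z-(1+a)Y\rangle-C\mathcal E_k. \tag{3.15}$$

By (3.13), $w-Y=\frac a{1+a}r+O(\sqrt{V_k})$. Hence $\langle d,w-Y\rangle=a\|m\|^2+O(\mathcal E_k)$.

The second term of (3.15) telescopes. With $Z_k=\zeta_k-\frac1n\sum_{i=1}^nU_{k-i}$, we have exactly
$$tb\big(aw_k+z_k-(1+a)Y_k\big)=hm_k+\frac{U_k-U_{k-n}}n=Z_k-Z_{k+1}+t\gamma_kF_k.$$
Substitution into (3.2) and (3.3) gives
$$\begin{aligned}\Phi_{k+1}+\langle\tilde Aw_k,Z_{k+1}\rangle\le{}&\Phi_k+\langle\tilde Aw_k,Z_k\rangle-\tfrac12tb\delta\|m_k\|^2-\tfrac12\|j_k\|^2\\&+t\gamma_k\langle F_k,x_k-p+\tilde Aw_k\rangle+C\mathcal E_k.\end{aligned}$$
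Both $Z_k$ and $Z_{k+1}$ are $O(\sqrt{W_k})$. We may therefore replace the three occurrences of $w_k$ by $\zeta_{k+1},\zeta_k,x_k$, respectively, at a cost $O(\ell W_k)$. Put $\Lambda_k=\Phi_k+\langle\tilde A\zeta_k,Z_k\rangle$. Since $D_k^2\le C(\|m_k\|^2+\|j_k\|^2+\|q_k\|^2)$, estimate (3.14) gives

$$\Lambda_{k+1}\le\Lambda_k-\kappa D_k^2+t\gamma_k\langle F_k,Mx_k-Mp\rangle+C_1\mathcal E_k. \tag{3.16}$$

*Step 3: the residuals vary slowly.* Put $\Phi_k^\nabla=\frac12\|\nabla\zeta_k\|^2+\frac12\|\nabla v_k\|^2$. The parameters are constant, so the algebraic identity (3.2) also holds with $(\nabla w,\nabla e,\nabla d)$ in place of $(w-p,e,d)$. Monotonicity of $B$ at consecutive points gives
$$\langle\nabla r,\nabla w\rangle\ge\|\nabla r\|^2-C\ell W_k,\qquad\langle\nabla s,\nabla z\rangle\ge\|\nabla s\|^2-C\ell W_k.$$
The viscosity terms contribute $O((\omega_k+\omega_{k-1})\sqrt{W_k})$. Using (3.12) for the differences, together with $a>0$ and $\Theta b\le1$, we obtain

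$$\Phi^\nabla_{k+1}\le\Phi^\nabla_k-\kappa N_k^2+C_1\ell W_k+C_1\ell^{-1}\Omega_k. \tag{3.17}$$

We take the same $\kappa$ and $C_1$ in (3.16) and (3.17).

*Step 4: the Lyapunov sequence.* For a nonnegative sequence $(c_k)$ and an integer $n'\ge0$,
$$\sum_{i=0}^{n'}c_{k-i}=(n'+1)c_k+c_k^\sharp-c_{k+1}^\sharp,\qquad c_k^\sharp:=\sum_{i=1}^{n'}(n'+1-i)c_{k-i}.$$
Let $D_k^\sharp$ and $\omega_k^\sharp$ be these sums for $(D_k^2)$ and $(\omega_k^2)$ with $n'=n$. Let $N_k^\sharp$ be the sum for $(N_k^2)$ with $n'=n-1$. Put
$$\kappa'=\frac\kappa{n+1},\qquad K=\frac{nC_1}{\kappa\eta^3},\qquad C_2=\kappa'+\frac{C_1}{\eta^3}+\frac{KC_1}\ell.$$
Choose first $\eta$, and then $\ell_0\le1$, so that $C_1(\eta+\ell/\eta)+KC_1\ell\le\kappa'/2$ for all $\ell\le\ell_0$. Define
$$\Psi_k=\Lambda_k+K\Phi_k^\nabla+\kappa'D_k^\sharp+C_1\eta^{-3}N_k^\sharp+C_2\omega_k^\sharp.$$
Adding $K$ times (3.17) to (3.16) gives
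$$\Psi_{k+1}\le\Psi_k-\tfrac{\kappa'}2W_k+t\gamma_k\langle F_k,Mx_k-Mp\rangle+(n+1)C_2\omega_k^2.$$

Each term of $\Psi_k$ is $O(\|x_k-p\|^2+W_k)$. The vector $Z_k$ is a linear combination of $r_i,s_i,e_i,\gamma_iF_i$ with $k-n\le i<k$. Hence
$$|\langle\tilde A\zeta_k,Z_k\rangle|\le\tfrac14\|\zeta_k-p\|^2+C\ell^2(D_k^\sharp+\omega_k^\sharp),$$
with $C$ depending only on $a,b,\vartheta$. Decreasing $\ell_0$ so that $C\ell_0^2\le\kappa'$, we get $\Psi_k\ge\Phi_k/2\ge\|x_k-p\|^2/8$. Lemma 3.2 completes the proof. □

### 3.3. Sharpness of the hypotheses

**Proposition 3.4.** *In the following statements $\mathcal H=\mathbb R^2$, and $\alpha_k,\beta_k<1$ or $\alpha_k=1,\ \beta_k<1$ are constant, as are $\lambda_k=\lambda$ and $\theta_k=\vartheta$. Fix any $L>0$.*

(a) *If $\delta<0$, then for every $\lambda>0$ the iterates can be unbounded, with $B=0$, $f=0$ and (i) satisfied.*

(b) *If $\vartheta=0$, the same is true whenever $a^2b(\lambda L)^2>\delta$. In particular, for $\alpha=0$ and $\frac12<\beta\le\frac34$, the bound $\sqrt\delta/10$ cannot be replaced by anything larger than $2\sqrt\delta$.*

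(c) *If $\vartheta=0$, then for all $\alpha,\beta,\lambda$ there is a maximal monotone $B$ for which the iterates can be unbounded. This $B$ can be taken angle-bounded, so $\ell_0$ must depend on $\sigma$.*

(d) *In case (B), the limit can differ from the fixed point of $\mathbf{proj}_{\mathcal S}f$. If $c^2(1+\lambda^2L^2)=1$, the iterates can be unbounded.*

*Proof.* In (a)–(c), identify $\mathbb R^2$ with $\mathbb C$, and take $f=0$ and $\gamma_k=1/(k+k_0)$ with $k_0\ge1$.

(a) Let $B=0$ and $Ax=iL'x$ with $0<L'\le L$, and put $\ell=\lambda L'$. Then $y_k=Tw_k$, where $T=1-ib(1+a)\ell-ab\ell^2$. For small $\ell$, the equation $\varrho^2=T((1+\vartheta)\varrho-\vartheta)$ has an analytic root $\varrho=e^{\chi}$ near $1$, and
$$\log T=(1-\vartheta)\chi+\tfrac12\vartheta(1+\vartheta)\chi^2+O(\chi^3).$$
Taking real parts gives $(1-\vartheta)\log|\varrho|=-\frac12b\delta\ell^2+O(\ell^3)$. Hence $|\varrho|>1$ for small $\ell$.

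The ratios $\varrho_k=x_k/x_{k-1}$ satisfy $\varrho_{k+1}=(1-\gamma_k)T(1+\vartheta-\vartheta/\varrho_k)$. With $\gamma_k$ replaced by $0$, this map fixes $\varrho$, and its derivative there has modulus less than $1$ for small $\ell$. So, for large $k_0$, the recursion preserves a small closed disc about $\varrho$ lying outside the closed unit disc. Take $x_0=1$ and $x_1=\varrho$.

(b) Take $L'=L$. Then $x_{k+1}=(1-\gamma_k)Tx_k$ and $|T|^2=1-b\delta\ell^2+a^2b^2\ell^4>1$.

(c) Take $Ax=iLx$ and $Bx=-\frac23iLx$, so that $\mathcal S=\{0\}$. Then $\Gamma_\lambda$ is multiplication by $1+\chi$, where
$$\chi=\frac{-i\lambda L/3}{1-2i\lambda L/3},\qquad\operatorname{Re}\chi=2|\chi|^2>0.$$
We get $y_k=Tw_k$ with $T=1+b(1+a)\chi+ab\chi^2$, and $\operatorname{Re}T\ge1+2b|\chi|^2>1$. The inequality $|T|>1$ persists for the angle-bounded operator $B+\varepsilon Id$ when $\varepsilon>0$ is small.

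(d) Let $A(\xi,\eta)=L(\eta,-\xi)$, let $g$ be the indicator function of $\mathbb R\times\{0\}$, and put $\ell=\lambda L$ and $\vartheta=0$. Then $\mathcal S=\mathbb R\times\{0\}$ and $\Gamma_\lambda(\xi,\eta)=(\xi-\ell\eta,0)$. For $f\equiv(0,1)$, condition (2.3) gives $\bar x=(-\ell,0)$, whereas $\mathbf{proj}_{\mathcal S}f=(0,0)$.

Next take $f(\xi,\eta)=(\xi+1)(1,-\ell)/(1+\ell^2)$, whose Lipschitz constant is $(1+\ell^2)^{-1/2}$. The functional $\varphi(\xi,\eta)=\xi-\ell\eta$ is invariant under $\Gamma_\lambda$. Writing $x_k=(\xi_k,\eta_k)$, we get
$$\varphi(x_{k+1})=\varphi(x_k)+\gamma_k(1+\ell\eta_k).$$
If $(x_k)$ were bounded, then $\eta_{k+1}=(1-\gamma_k)\beta\eta_k+O(\gamma_k)$ would give $\eta_k\to0$. Then $\varphi(x_k)\to\infty$, a contradiction. □

## 4. Applications

### 4.1. Mixed variational inequalities

Let $g$ be proper, convex and lower semicontinuous. We seek $x$ such that

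$$\langle Ax,y-x\rangle+g(y)-g(x)\ge0\quad\text{for all }y\in\mathcal H. \tag{4.1}$$

**Theorem 4.1.** *Let $A$ be monotone and $L$-Lipschitz, and suppose that (4.1) has a solution. In Algorithm 1 take $B=\partial g$, $\alpha_k=0$, $\beta_k=7/8$, $\lambda_k=1/(10L)$, any $\theta_k\in[0,1/3]$, any $\gamma_k$ satisfying (i), and $c\le0.99$. Then $(x_k)$ converges strongly to the solution of (4.1) selected by (2.3) with $\hat\lambda=1/(10L)$.*

*Proof.* For $\vartheta=1/3$ we have $\Theta=2$ and $\delta=1$. Apply Theorem 3.1(B) with $\vartheta_k=\theta_k$. □

### 4.2. Image restoration problems

Total variation restoration minimizes $\frac12\|\mathbf Hx-y\|_2^2+\mu\|\mathbf Dx\|_1$ over $\mathbb R^s$, where $\mathbf H$ is a blurring matrix, $\mathbf D\neq0$ is a discrete gradient, and $\mu>0$. Its primal-dual optimality system has a solution and is of the form (4.1), with
$$A(x,u)=\big(\mathbf H^T(\mathbf Hx-y)+\mathbf D^Tu,\,-\mathbf Dx\big)$$
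and $g$ the indicator function of $\{(x,u):\|u\|_\infty\le\mu\}$.

The operator $A$ is monotone and Lipschitz, with $L=\|\mathbf H\|^2+\|\mathbf D\|$. It is not inverse strongly monotone, as differences $(0,u)$ with $\mathbf D^Tu\ne0$ show. So [4, Theorem 3.1] does not apply to this system, while Theorem 4.1 does. The backward step is a coordinatewise clipping.

## 5. Conclusions

The two averaged stages of Algorithm 1 can replace inverse strong monotonicity of $A$, and they allow inertia that does not vanish. We proved this for subdifferentials with variable parameters, and for operators satisfying (2.1) with constant parameters, under the averaging, step and contraction conditions of Theorem 3.1. Some restriction on $B$ is necessary, and the limit is in general an oblique projection.

We have not determined the largest admissible step, an explicit value of $\ell_0$, or the behavior at $\delta=0$ when $\vartheta>0$. We also make no claim that the scheme is faster than methods with correction terms.
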